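# Unblocking Interior Point Methods at the Price of a Sparse and Small Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long step of an Interior Point Method (IPM) is usually blocked by only a few components. We study what can be guaranteed in the worst case if the method moves the bounds and costs of these components instead of shortening the step. Consider any convex quadratic program with $n$ variables and a strictly feasible, centered starting point. We show that $\lceil 4\varepsilon^{-1}\ln^2(1/\delta)\rceil$ Newton systems reduce the duality gap by a factor $\delta\le 1/3$ in a problem that differs from the given one in the bounds and costs of at most $\varepsilon n$ variables. This count depends neither on $n$ nor on any condition number. A second method, slower by a factor $O(\log^2 n)$, also keeps the mean size of the changes, relative to the starting point, at most $\varepsilon$. Conversely, a deterministic method that accesses the constraint matrix only through Newton systems needs $\Omega(\min\{1/\varepsilon,\sqrt n\})$ of them to keep the changes this small, even for linear programs. In this model the trade-off between Newton systems and sparse, small backward error is therefore determined up to logarithmic factors. The methods do not in general solve the unchanged problem.

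**Key words.** interior point methods, unblocking, backward error, iteration complexity

**AMS subject classifications.** 90C51, 90C20, 90C60

## 1. Introduction.

The standard worst-case bound for IPMs is $O(\sqrt n\log(1/\delta))$ iterations [12], yet observed iteration counts hardly grow with $n$. Gondzio and Grothey [7], for example, solve a portfolio problem with 192 million variables in about 50 iterations. They also observe that when a step from a warmstart is blocked, only a few components are usually responsible. Their unblocking heuristic changes these components of the iterate so that a long step becomes possible. The supporting theorem is local, and gives no iteration bound.

Their observation suggests a question about IPMs in general: is the polynomial dependence on $n$ caused by a small fraction of the components, for every problem and over the whole run?

Raising a component of the iterate can be read as moving one bound or one cost of the problem. The question thus becomes one of backward error. How many Newton systems are needed if the data of an $\varepsilon$-fraction of the variables may be changed, while all other data are kept exactly?

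For a strictly feasible, centered starting point and a required gap reduction $\delta\le1/3$, we prove the following.

* $\lceil4\varepsilon^{-1}\ln^2(1/\delta)\rceil$ Newton systems suffice for every convex quadratic program, if the size of the changes is unrestricted (Theorem 1).
* $O(\varepsilon^{-1}\log^2(1/\delta)\log^2 n)$ systems suffice if the changes must also have mean relative size at most $\varepsilon$ (Theorem 2). No bound on the size of the solution is assumed.
* Deterministic methods that see the constraint matrix only through Newton systems need $\Omega(\min\{1/\varepsilon,\sqrt n\})$ systems for the second task, and $\Omega(\min\{1/\sqrt\varepsilon,\sqrt n\})$ for the first (Theorem 3).

The point returned satisfies all linear equations of the given problem exactly. Outside a set of at most $\varepsilon n$ indices it also satisfies the original sign conditions, and complementarity to the required accuracy. So for $\delta=n^{-O(1)}$, the optimality conditions of 99% of the variables can always be met in polylogarithmically many Newton steps. In the model of Theorem 3, meeting the remaining ones can cost $\Omega(\sqrt n)$ steps.

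Section 2 fixes the notation and section 3 discusses earlier work. The two methods are analyzed in section 4, and the lower bound is proved in section 5. Section 6 lists what remains open.

## 2. Notation and background.

We consider the quadratic program

$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite, and $A$ has full row rank. Its optimality conditions consist of the equations

$$Ax=b,\qquad A^Ty+z-Qx=c, \tag{2}$$

together with $x,z\ge0$ and $x^Tz=0$. We write $e$ for the vector of ones, $e_i$ for a unit vector, and $a_-=\max\{-a,0\}$.

A *Newton system* is a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad \Delta z+D\Delta x=r, \tag{3}$$

with $D$ positive diagonal and $r$ arbitrary. It has a unique solution, and steps along it preserve (2). We count Newton systems and assume exact real arithmetic, including the evaluation and inversion of scalar functions.

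Our upper bounds use only one further property of (2). The difference of any two of its solutions satisfies

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0. \tag{4}$$

Given *shifts* $\xi,\zeta\ge0$, the *shifted problem* is

$$\min\ (c+\zeta)^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ \ x\ge-\xi. \tag{5}$$

A solution of (2) is primal-dual feasible for (5) if $\bar x:=x+\xi\ge0$ and $\bar z:=z+\zeta\ge0$. Its duality gap is then $\bar x^T\bar z$. Expanding $(\bar x-\xi)^T(\bar z-\zeta)$ shows that

$$x^Tz\le\bar x^T\bar z+\xi^T\zeta. \tag{6}$$

The starting point $(x^0,y^0,z^0)$ satisfies (2) with $x^0,z^0>0$. It need not be centered. Put

$$G_0=(x^0)^Tz^0,\qquad \pi_i=x_i^0z_i^0/G_0,\qquad \pi_{\min}=\min_i\pi_i.$$

DEFINITION. A *shifted $\delta$-solution* consists of a solution of (2) and shifts $\xi,\zeta\ge0$ such that $\bar x,\bar z\ge0$ and $\bar x^T\bar z\le\delta G_0$. Let $K=\{i:\xi_i+\zeta_i>0\}$. The solution is called

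* *$\varepsilon$-sparse* if $\sum_{i\in K}\pi_i\le\varepsilon$;
* *$\varepsilon$-small* if $(x^0+\xi)^T(z^0+\zeta)\le(1+\varepsilon)G_0$.

For a centered start, $\pi_i=1/n$. The first condition then says that $|K|\le\varepsilon n$, and the second implies

$$\frac1n\sum_i\Big(\frac{\xi_i}{x_i^0}+\frac{\zeta_i}{z_i^0}\Big)\le\varepsilon.$$

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$.

## 3. Earlier approaches to blocking.

Related work falls into three groups.

(i) *Changing the iterate or the bounds.* The modification steps of [16] and the unblocking steps of [7] change the iterate. Shifted barriers [6], exact penalties [1] and controlled perturbations [2] relax the sign constraints. These works do not trade the number of changed data entries against the iteration count.

(ii) *Perturbing congested arcs.* The closest precedent we know is the work of Mądry [11] and of Cohen, Mądry, Sankowski and Vladu [4]. They lengthen IPM steps for unit-capacity flow problems by perturbing the arcs that obstruct them, and afterwards repair the solution combinatorially. The idea of perturbing the instance where it blocks is theirs. They obtain exact solutions, using the network structure and polynomially many iterations. We treat arbitrary convex quadratic programs and leave the perturbation in place.

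(iii) *Bounds for the unchanged problem.* Lee and Sidford [10] use weights to replace $\sqrt n$ by about $\sqrt{\operatorname{rank}A}$ for linear programs. Jiang, Kyng and Zöcklein [8] need only logarithmically many long steps, but each requires the solution of a nonlinear system. Redundant Klee–Minty cubes give polynomial lower bounds for methods that follow the central path [5]. Theorem 3 allows arbitrary scalings and does not require the method to follow a path.

The proof of Theorem 1 builds on the affine scaling analysis of Monteiro, Adler and Resende [13], whose $O(n\log^2(1/\delta))$ bound it recovers for a centered start and $\varepsilon=1/(n+1)$. The update in section 4.2 resembles the log-domain update of Permenter [15]. The lower bound uses a resisting oracle in the sense of [14]. Its Lemma 5 is a form of the leverage score reweighting of [3].

## 4. Unblocking by shifts.

### 4.1. Sparse shifts.

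The first method takes affine scaling steps of a fixed length. A component that would lose too much of its complementarity product is shifted.

**Algorithm: Unblocking by Sparse Shifts**

---

Set $L=\ln(1/\delta)$, $\eta=\varepsilon/(4L)$, $h=\eta/(1-\eta/2)$ and $\xi=\zeta=0$. Starting from $(x^0,y^0,z^0)$, repeat $T=\lceil L/\eta\rceil$ times:

1. Let $w_i=\bar x_i\bar z_i$. Solve (3) with third equation $\Delta x_i/\bar x_i+\Delta z_i/\bar z_i=-1$, and put $d_i=\Delta x_i/\bar x_i+1/2$.
2. Take a step of length $\eta$.
3. For each $i$ with $h^2d_i^2>1/2$, increase $\xi_i$ (if $d_i<0$) or $\zeta_i$ (if $d_i>0$) until $\bar x_i\bar z_i=(1-\eta/2)^2w_i/2$.

---

THEOREM 1. *From any strictly feasible starting point of (1), this algorithm finds an $\varepsilon$-sparse shifted $\delta$-solution using $\lceil4\varepsilon^{-1}\ln^2(1/\delta)\rceil$ Newton systems.*

*Proof.* Step 2 multiplies $\bar x_i$ by $(1-\eta/2)(1+hd_i)$ and $\bar z_i$ by $(1-\eta/2)(1-hd_i)$. Hence step 3 is well defined and leaves $\bar x,\bar z>0$.

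After $k$ iterations let $v_i=\bar x_i\bar z_i/((1-\eta/2)^{2k}G_0)$. Initially $v=\pi$, and an iteration multiplies $v_i$ by $\max\{1-h^2d_i^2,1/2\}$. Thus $\sum_iv_i\le1$ throughout, and the final gap is at most $(1-\eta/2)^{2T}G_0\le\delta G_0$.

Since $\Delta x_i\Delta z_i=w_i(1/4-d_i^2)$, inequality (4) gives $\sum_iv_id_i^2\le1/4$. One iteration therefore decreases $\sum_iv_i$ by at most $h^2/4\le\eta^2$. No $v_i$ ever increases, and an index that is shifted at least once ends with $v_i\le\pi_i/2$. Using $T\le2L/\eta$, we obtain

$$\sum_{i\in K}\pi_i\le2T\eta^2\le4L\eta=\varepsilon.\qquad∎$$

This argument does not limit the size of the shifts. A component may grow to many times its initial value and then block, and its shift will be of the same order.

### 4.2. Sparse and small shifts.

To control the sizes, we make it harder for a large component to block. We do so by replacing the hyperbola $\bar x_i\bar z_i=\text{const}$ with a curve that has flatter tails.

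Components are measured in units that grow with the shifts:

$$p=x^0+\tfrac12\xi,\qquad q=z^0+\tfrac12\zeta,\qquad s_i=\frac{\bar x_i}{p_i},\qquad t_i=\frac{\bar z_i}{q_i}.$$

Let $\omega_i=p_iq_i$ and $W=\sum_i\omega_i$. These quantities always refer to the current shifts. Note that $\omega_i\ge\pi_iG_0$.

For $0<\mu\le1$ define

$$\varphi_\mu(u)=\tfrac12\Big(\mu^{1/2}\exp(u)+\mu^{1-\theta/2}\exp(\theta u)\Big),\qquad \theta=\frac1{\ln(48/\pi_{\min})}<1.$$

The method keeps $(s_i,t_i)$ close to a point $(\varphi_\mu(u_i),\varphi_\mu(-u_i))$. We drop the subscript $\mu$ when it is clear.

**Algorithm: Unblocking by Sparse and Small Shifts**

---

Set $L=\ln(14/\delta)$, $\eta=2^{-21}\varepsilon\theta^2/L$, $\mu=1$ and $u=\xi=\zeta=0$. Starting from $(x^0,y^0,z^0)$, repeat $T=\lceil L/\eta\rceil$ times:

1. Replace $\mu$ by $(1-\eta)\mu$. Then set
$$\alpha_i=\frac{\varphi(u_i)-s_i}{\varphi'(u_i)},\qquad\beta_i=\frac{\varphi(-u_i)-t_i}{\varphi'(-u_i)}.$$
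2. Solve (3) with third equation
$$\frac{\Delta x_i}{p_i\varphi'(u_i)}+\frac{\Delta z_i}{q_i\varphi'(-u_i)}=\alpha_i+\beta_i,$$
and take the full step. With $d_i=\Delta x_i/(p_i\varphi'(u_i))-\alpha_i$, the new values are
$$s_i=\varphi(u_i)+\varphi'(u_i)d_i,\qquad t_i=\varphi(-u_i)-\varphi'(-u_i)d_i. \tag{7}$$
3. If $|d_i|\le1/4$, replace $u_i$ by $u_i+d_i$.
4. If $|d_i|>1/4$, call $i$ *blocking* and choose a new $u_i$ from
$$\varphi(u_i)=\max\{s_i,\varphi(0)\}\ \text{ if }s_i\ge t_i,\qquad \varphi(-u_i)=\max\{t_i,\varphi(0)\}\ \text{ otherwise}.$$
Then increase $\xi_i$ and $\zeta_i$ as needed to make $(s_i,t_i)=(\varphi(u_i),\varphi(-u_i))$.

---

We first collect the properties of the curve.

LEMMA 1. *Let $0<\mu\le1$, $u\in\mathbb R$ and $m=\mu^{1/2}\exp|u|$.*

(a) *The function $\varphi$ is convex and increasing, maps $\mathbb R$ onto $(0,\infty)$, and has $\varphi(0)\le1$. Moreover $\theta\varphi\le\varphi'\le\varphi$ and $\varphi''\le\varphi'$. Changing the argument by at most $1/4$ changes $\varphi$ and $\varphi'$ by a factor of at most $1.3$.*

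(b) *$(1-\eta)\varphi_\mu\le\varphi_{(1-\eta)\mu}\le\varphi_\mu$, and the same holds for the derivatives.*

(c) *$m/2\le\varphi(|u|)\le m$ and $\varphi(u)\varphi(-u)\le\mu\,(1+\varphi(|u|)/2)$.*

(d) *If $m^\theta\le3$, then $\varphi'(u)\varphi'(-u)\ge\theta\mu(1+m)/12$.*

*Proof.* Parts (a) and (b) follow term by term from the definition, using $\exp(1/4)<1.3$.

For (c) and (d) we may assume $u\ge0$. Put $m'=\mu/m\le1$. Then

$$2\varphi(u)=m\big(1+(m')^{1-\theta}\big),\qquad2\varphi(-u)=m'\big(1+m^{1-\theta}\big).$$

The first identity gives the bounds on $\varphi(u)$. Since $1+m^{1-\theta}\le2+m$,

$$\varphi(u)\varphi(-u)\le\tfrac\mu4\big(1+(m')^{1-\theta}\big)(2+m)\le\tfrac\mu4\big(4+2\varphi(u)\big).$$

This proves (c). Finally, $2\varphi'(u)\ge m$ and $2\varphi'(-u)=m'(1+\theta m^{1-\theta})\ge m'\theta(1+m)/3$, which gives (d). ∎

Part (d) is the reason for choosing this curve. The weight of a component in the Newton system grows in proportion to its size $m$. The next lemma shows that the cost of shifting it grows no faster.

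LEMMA 2. *Step 4 is well defined. For a blocking index $i$ it increases $\omega_i$ by at most*

$$C_i:=48\,\omega_i(1+m_i)d_i^2,$$

*where $\omega_i$ and $m_i=\mu^{1/2}\exp|u_i|$ are evaluated just before step 4. Also $C_i\ge\pi_iG_0$.*

*Proof.* We omit the index and assume, by symmetry, that $s\ge t$. Let $u'\ge0$ be the new value of $u$. By construction $s\le\varphi(u')$.

We claim that also $t\le\varphi(-u')$. If $s\le\varphi(0)$, then $u'=0$ and $t\le s\le\varphi(0)$. Otherwise, convexity and (7) give $\varphi(u')=s\le\varphi(u+d)$. Hence $u'\le u+d$, and $t\le\varphi(-u-d)\le\varphi(-u')$.

So each of $s,t$ either already equals its target, or has to be raised to a target that is at most $\varphi(0)\le1$.

Increasing $\xi$ by $2\kappa p$ multiplies $p$ by $1+\kappa$ and changes $s$ to $(s+2\kappa)/(1+\kappa)$. A target $s'\in[s,1]$ is reached with

$$\kappa=\frac{s'-s}{2-s'}\le1+s_-.$$

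The same holds for $\zeta$, $q$ and $t$.

By (7), at most one of $s,t$ is negative, and its absolute value is at most $\varphi'(|u|)|d|\le m|d|$. Thus $\omega$ is multiplied by at most $2(2+m|d|)$. Since $|d|>1/4$, its increase is at most $(3+2m|d|)\omega\le48(1+m)d^2\omega$. Finally, $C_i\ge3\omega_i\ge\pi_iG_0$. ∎

We will maintain two invariants between iterations. The first is

$$\tfrac{15}{16}\varphi(u_i)\le s_i\le\varphi(u_i),\qquad\tfrac{15}{16}\varphi(-u_i)\le t_i\le\varphi(-u_i)\qquad\text{for all }i. \tag{8}$$

For the second, define

$$\|(a,a')\|_\mu^2=\sum_i\omega_i\left(a_i^2\,\frac{\varphi_\mu'(-u_i)}{\varphi_\mu'(u_i)}+(a_i')^2\,\frac{\varphi_\mu'(u_i)}{\varphi_\mu'(-u_i)}\right).$$

With $R^2=28\eta^2G_0/\theta$, the second invariant is

$$\big\|(\varphi(u)-s,\ \varphi(-u)-t)\big\|_\mu\le R\sqrt\mu. \tag{9}$$

LEMMA 3. *If (8) holds and $W\le2G_0$, then*

$$\bar x^T\bar z\le G:=\sum_i\omega_i\varphi(u_i)\varphi(-u_i)\le14\mu G_0,$$

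*and $m_i^\theta\le3$ for all $i$.*

*Proof.* The first inequality follows from (8). Let $Y=\sum_i\omega_i(\varphi(u_i)+\varphi(-u_i))$. Lemma 1(c) gives $G\le\mu(W+Y/2)$.

Apply (4) to the current point and the starting point. This yields

$$(z^0+\zeta)^T\bar x+(x^0+\xi)^T\bar z\le(x^0+\xi)^T(z^0+\zeta)+\bar x^T\bar z.$$

We have $p\le x^0+\xi\le2p$ and $q\le z^0+\zeta\le2q$. Together with (8) this gives

$$\tfrac{15}{16}Y\le4W+G\le5W+\tfrac12Y.$$

Hence $Y\le12W\le24G_0$ and $G\le14\mu G_0$. Finally $m_i\le2Y/\omega_i\le48/\pi_{\min}$, so $m_i^\theta\le\exp(1)<3$. ∎

LEMMA 4. *Suppose that (8), (9) and $W\le2G_0$ hold before an iteration. Then (8) and (9) hold after it, and*

$$\sum_{i\text{ blocking}}C_i\le2^{18}\eta^2G_0/\theta^2.$$

*Proof.* Let $\mu$ be the old parameter and $\mu^+=(1-\eta)\mu$. By Lemmas 1(a,b) and 3, step 1 moves the target $(\varphi(u),\varphi(-u))$ by a vector whose squared $\|\cdot\|_\mu$-norm is at most

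$$2\eta^2G/\theta\le R^2\mu.$$

Lemma 1(b) also gives $\|\cdot\|_{\mu^+}\le(1-\eta)^{-1/2}\|\cdot\|_\mu$. The distance from $(s,t)$ to the new target is therefore at most $2R\sqrt{\mu^+}/(1-\eta)\le3R\sqrt{\mu^+}$.

From now on $\varphi=\varphi_{\mu^+}$. Let $w_i=\omega_i\varphi'(u_i)\varphi'(-u_i)$, evaluated at step 2, and let $\|a\|_w^2=\sum_iw_ia_i^2$. The bound just proved reads

$$\|\alpha\|_w^2+\|\beta\|_w^2\le9R^2\mu^+.$$

Now $\Delta x_i\Delta z_i=w_i(\alpha_i+d_i)(\beta_i-d_i)$. So (4) says that $\|d+(\alpha-\beta)/2\|_w\le\|(\alpha+\beta)/2\|_w$. Consequently

$$\|d\|_w^2\le\tfrac14\big(\|\alpha+\beta\|_w+\|\alpha-\beta\|_w\big)^2\le\|\alpha\|_w^2+\|\beta\|_w^2\le9R^2\mu^+. \tag{10}$$

A blocking index ends exactly on its target. It satisfies (8) and contributes nothing to (9). For any other index, Taylor's theorem, (7) and Lemma 1(a) give

$$0\le\varphi(u_i+d_i)-s_i\le0.65\,\varphi'(u_i)d_i^2,\qquad0\le\varphi(-u_i-d_i)-t_i\le0.65\,\varphi'(-u_i)d_i^2.$$

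Relative to the new targets, these errors are at most $0.65\cdot1.3/16<1/16$. This proves (8).

Step 3 changes the ratio $\varphi'(-u_i)/\varphi'(u_i)$ by a factor of at most $1.3^2$. The contribution of index $i$ to the square of the left side of (9) is thus at most

$$2\cdot0.65^2\cdot1.3^2\,w_id_i^4\le w_id_i^2/9.$$

Summing and using (10) proves (9).

Finally, step 1 only decreases $m_i$, so Lemma 1(d) applies by Lemma 3. It gives $C_i\le576\,w_id_i^2/(\theta\mu^+)$. By (10), the sum of the $C_i$ is at most $576\cdot9\cdot28\,\eta^2G_0/\theta^2\le2^{18}\eta^2G_0/\theta^2$. ∎

THEOREM 2. *From any strictly feasible starting point of (1), this algorithm finds a shifted $\delta$-solution that is both $\varepsilon$-sparse and $\varepsilon$-small. The number of Newton systems is*

$$\big\lceil2^{21}\,\varepsilon^{-1}\ln^2(14/\delta)\,\ln^2(48/\pi_{\min})\big\rceil.$$

*Proof.* Initially $s_i=t_i=\varphi_1(0)=1$ and $W=G_0$, so the hypotheses of Lemma 4 hold. As long as they hold, the sum of all charges $C_i$ incurred so far is at most

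$$\frac{2L}{\eta}\cdot\frac{2^{18}\eta^2G_0}{\theta^2}=\frac{\varepsilon G_0}4.$$

By Lemma 2 this keeps $W\le(1+\varepsilon/4)G_0\le2G_0$. By induction, the hypotheses hold throughout and at termination.

Every $i\in K$ has been charged at least $\pi_iG_0$, so the result is $\varepsilon$-sparse. It is $\varepsilon$-small because

$$(x^0+\xi)^T(z^0+\zeta)-G_0\le4(W-G_0)\le\varepsilon G_0.$$

At the end $\mu=(1-\eta)^T\le\delta/14$. Invariant (8) gives $\bar x,\bar z>0$, and Lemma 3 gives $\bar x^T\bar z\le\delta G_0$. ∎

### 4.3. Blocked warmstarts.

Suppose that $(\tilde x,\tilde y,\tilde z)$ was saved while solving an earlier problem, with $\tilde x,\tilde z>0$ and $\tilde x_i\tilde z_i\ge\gamma\tilde\mu$, where $\tilde\mu=\tilde x^T\tilde z/n$ and $\gamma>0$. Let $(\Delta x,\Delta y,\Delta z)$ be any step from it to a solution of the new equations (2), such as a modification step of [16]. The step may leave the positive orthant. Define

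$$\nu^2=\sum_i\frac{\tilde x_i\tilde z_i}{\tilde\mu}\left(\frac{\Delta x_i^2}{\tilde x_i^2}+\frac{\Delta z_i^2}{\tilde z_i^2}\right),\qquad B=\Big\{i:\ \Delta x_i<-\frac{\tilde x_i}2\ \text{ or }\ \Delta z_i<-\frac{\tilde z_i}2\Big\}.$$

Clearly $|B|\le4\nu^2/\gamma$.

COROLLARY 1. *Using $O\big((1+\nu^2/n)\gamma^{-1}\varepsilon^{-1}\log^2(1/\delta)\big)$ Newton systems, one can find a primal-dual feasible point of a shifted problem with gap at most $\delta(2n+\nu^2)\tilde\mu$. The shifts are supported on $B$ and at most $\varepsilon n$ other indices.*

*Proof.* Take the full step, and choose shifts on $B$ so that

$$\bar x=\max\{\tilde x+\Delta x,\tilde x/2\},\qquad\bar z=\max\{\tilde z+\Delta z,\tilde z/2\}.$$

In the variable $\bar x$, the shifted problem again has the form (1), and this point is strictly feasible for it. Each complementarity product is at least $\gamma\tilde\mu/4$. Their sum is at most $(2n+\nu^2)\tilde\mu$, because $(1+|a|)(1+|a'|)\le2+a^2+(a')^2$. Apply Theorem 1 with $\varepsilon\gamma n/(4(2n+\nu^2))$ in place of $\varepsilon$. ∎

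The initial shifts on $B$ remain in the final problem. The corollary does not remove them.

## 5. A lower bound.

### 5.1. The model.

Consider the linear programs

$$\min\ e^Tx\quad\text{s.t.}\quad Ax=Ae,\ \ x\ge0, \tag{11}$$

with the centered starting point $x^0=z^0=e$, $y^0=0$. If $V=\ker A$, then (2) says that $x\in e+V$ and $z\in e+V^\perp$.

A *query* consists of a positive diagonal matrix $D$ and a vector $r$. Its answer is the pair $(\Delta x,\Delta z)\in V\times V^\perp$ with $\Delta z+D\Delta x=r$. The algorithm knows $n$, learns about $V$ only through queries, and may otherwise perform arbitrary computations. It outputs $x,z,\xi,\zeta$.

Newton systems at infeasible points reduce to queries by a known translation. Corrector directions, weighted least squares steps and the sensitivity backsolves of [7] are also covered, with every backsolve counted. Both algorithms of section 4 fit the model.

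### 5.2. A resisting oracle.

LEMMA 5. *Let $M\subseteq\mathbb R^N$ be a subspace of codimension at most $k$, and let $\tau>k/N$. There are an index $i$ and a vector $h$ such that*

$$e_i+h\in M,\qquad\|h\|_\infty\le\tau,\qquad\|h\|_2^2\le\tau.$$

*Proof.* Write $M=\ker F^T$, where $F\in\mathbb R^{N\times k}$ has rows $F_j^T$. For $\rho>0$ put

$$H=\rho I+\sum_j\exp(v_j)F_jF_j^T,$$

and minimize $\ln\det H-\tau e^Tv$ over $v\le0$. This function is coercive on that set, so a minimizer exists.

At a minimizer, $\sigma_j:=\exp(v_j)F_j^TH^{-1}F_j\le\tau$ for all $j$, with equality whenever $v_j<0$. Since $\sum_j\sigma_j\le k<\tau N$, some $i$ has $v_i=0$. Put $h_j=-\exp(v_j)F_j^TH^{-1}F_i$. Then

$$|h_j|\le\sqrt{\sigma_i\sigma_j}\le\tau,\qquad\|h\|_2^2\le\sigma_i\le\tau,\qquad\|F^T(e_i+h)\|_2^2=\rho^2\|H^{-1}F_i\|_2^2\le\rho\tau.$$

Let $\rho\to0$ along a sequence on which $i$ is constant and $h$ converges. ∎

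LEMMA 6. *Let $1\le T\le\sqrt n/4096$. Any $T$ adaptive queries can be answered so that all answers lie in $\mathcal X\times\mathcal Z$, where $\mathcal X\perp\mathcal Z$ are subspaces with the following property. For all $x\in e+\mathcal X$ and $z\in e+\mathcal Z$,*

$$x^Tz\ge\tfrac57n-4\sqrt n\,\big(\|x_-\|_1+\|z_-\|_1\big). \tag{12}$$

*Proof.* Put $\lambda=3\sqrt n$, $\kappa=49n/64$ and $\tau=32T/n$, so that $\lambda\tau\le1/16$. After $k$ queries we maintain orthogonal subspaces $\mathcal X,\mathcal Z$ of dimension at most $k$ that contain the answers. We also maintain two vectors $f,g$ with these properties.

(I) $f-e\perp\mathcal Z$, $\ g-e\perp\mathcal X$, and $(f-e)^T(g-e)=\kappa$.

(II) $f=e/8+f^s+f^c$. Here $f^s$ has $k$ entries equal to $\lambda$ and all others zero, $\|f^c\|_\infty\le1/8$, and $\|f^c\|_2^2\le k\sqrt n$. The vector $g$ has a decomposition of the same kind.

We begin with zero subspaces and $f=g=e/8$. Suppose that $k<T$ and that the query $(D,r)$ arrives.

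*Scaling.* Put $S=D^{1/2}$. The subspaces $S\mathcal X$ and $S^{-1}\mathcal Z$ are orthogonal. Let $U$ be the orthogonal complement of their sum, and decompose

$$S^{-1}r=r_X+r_Z+r_U$$

along these three subspaces. Let $a_1$ and $a_2$ be the orthogonal projections onto $U$ of $S(f-e)$ and $S^{-1}(g-e)$. By (I), the remaining parts of these two vectors lie in $S\mathcal X$ and $S^{-1}\mathcal Z$, respectively. Hence $a_1^Ta_2=\kappa$.

*Updating $f$ and $g$.* Call $j$ eligible if $f_j^s=g_j^s=0$ and $|f_j^c|,|g_j^c|\le1/16$. By (II), at most $2k+512k\sqrt n\le n/4$ indices are not eligible. Sorting the eligible indices by $S_{jj}$ gives disjoint sets $I_1,I_2$, each of size at least $n/4$, and a number $\sigma>0$ with $S_{jj}\ge\sigma$ on $I_1$ and $S_{jj}\le\sigma$ on $I_2$.

Let $U'$ consist of the vectors in $U$ that are orthogonal to $r_U$, $a_1$ and $a_2$. For a vector $f'$ supported on $I_1$, the requirements

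$$Sf'\in U',\qquad f'\perp f^c$$

impose at most $2k+4\le4T<\tau|I_1|$ linear conditions. Lemma 5 therefore provides such a vector of the form $f'=\lambda(e_i+h)$. Add $\lambda e_i$ to $f^s$ and $\lambda h$ to $f^c$.

Only eligible entries of $f^c$ change, each by at most $\lambda\tau\le1/16$. Since $h^Tf^c=-f_i^c\le1/16$, the squared norm of $f^c$ grows by at most $\lambda/8+\lambda^2\tau\le\sqrt n$. So (II) is preserved.

In the same way, add to $g$ a vector $g'$ supported on $I_2$ with $S^{-1}g'\in U'$. The vectors $b_1=Sf'$ and $b_2=S^{-1}g'$ have disjoint supports, and

$$\|b_1\|_2\|b_2\|_2\ge\|f'\|_2\|g'\|_2\ge\lambda^2/4\ge2\kappa.$$

*Answering the query.* For all real $\alpha,\beta$,

$$\|\alpha(a_1+b_1)+\beta(a_2+b_2)\|_2^2\ge\|\alpha a_1+\beta a_2\|_2^2+4\kappa|\alpha\beta|\ge\|\alpha a_1-\beta a_2\|_2^2.$$

Hence the linear functional

$$\alpha(a_1+b_1)+\beta(a_2+b_2)\ \longmapsto\ (\alpha a_1-\beta a_2)^Tr_U$$

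is well defined and has norm at most $\|r_U\|_2$. Since $\dim U\ge3$, it is represented by some $d\in U$ with $\|d\|_2=\|r_U\|_2$.

Put $v=(r_U+d)/2$ and $w=(r_U-d)/2$. Then $v,w\in U$ and

$$v\perp w,\qquad w\perp a_1+b_1,\qquad v\perp a_2+b_2. \tag{13}$$

We answer

$$\Delta x=S^{-1}(r_X+v),\qquad\Delta z=S(r_Z+w),$$

which satisfies $\Delta z+D\Delta x=r$. Enlarge $\mathcal X$ by $S^{-1}v$ and $\mathcal Z$ by $Sw$. By (13), the subspaces remain orthogonal and the first two parts of (I) hold. The third part holds because $(a_1+b_1)^T(a_2+b_2)=\kappa$.

*Deriving (12).* After $T$ queries, (II) shows that all entries of $f$ and $g$ lie in $[0,4\sqrt n]$, and that

$$e^Tf,\ e^Tg\le n\Big(\frac18+\frac3{4096}+\frac1{64}\Big)\le\frac n7.$$

For $x\in e+\mathcal X$ and $z\in e+\mathcal Z$, orthogonality and (I) give

$$x^Tz=n+e^T(x-e)+e^T(z-e)=n+g^T(x-e)+f^T(z-e).$$

This implies (12). ∎

THEOREM 3. *Let $T\ge1$ be an integer. Suppose that a deterministic algorithm makes at most $T-1$ queries and returns a shifted $\tfrac13$-solution of every problem (11) with $n$ variables.*

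(a) *If the result is always $\varepsilon$-small, then $T>2^{-17}\min\{1/\varepsilon,\sqrt n\}$.*

(b) *If the result is always $\varepsilon$-sparse, then $T>2^{-13}\min\{1/\sqrt\varepsilon,\sqrt n\}$.*

*Proof.* Suppose that the relevant inequality fails. Then $n_1:=2^{24}T^2\le n$, so the indices can be partitioned into blocks with sizes in $[n_1,2n_1)$. Answer the queries by applying Lemma 6 separately in each block. When the algorithm outputs $x,z,\xi,\zeta$, answer one further query, with $D=I$ and $r=(x-e)+(z-e)$.

Let $V$ be the direct sum of the subspaces $\mathcal X$ of the blocks, and choose $A$ with $\ker A=V$. All the answers are correct for this problem. Since the output must satisfy (2), the last answer equals $(x-e,z-e)$. Therefore (12) applies to the output in every block.

(a) We have $x_-\le\xi$, $z_-\le\zeta$ and $4\sqrt{2n_1}\le2^{15}T$. Summing (12) over the blocks and using (6),

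$$\bar x^T\bar z\ge\tfrac57n-2^{15}T\,(e^T\xi+e^T\zeta+\xi^T\zeta)\ge\tfrac57n-2^{15}T\varepsilon n\ge\tfrac57n-\tfrac14n>\tfrac13n.$$

This is a contradiction.

(b) The blocks that meet $K$ contain at most $2n_1\varepsilon n\le n/2$ indices. In every other block, $x=\bar x\ge0$ and $z=\bar z\ge0$. Thus (12) gives $\bar x^T\bar z\ge5n/14>n/3$, again a contradiction. ∎

## 6. Conclusions.

For a convex quadratic program with a strictly feasible, centered start, the polynomial dependence on $n$ in the number of Newton systems disappears once the bounds and costs of a fixed fraction of the variables may be changed slightly. This gives a worst-case counterpart to the observation in [7] that few components are responsible for blocking.

For $n^{-O(1)}\le\delta\le1/3$, Theorem 2, the classical bound [12] and Theorem 3 together show that

$$\min\{1/\varepsilon,\ \sqrt n\}$$

Newton systems are necessary and sufficient for an $\varepsilon$-sparse and $\varepsilon$-small shifted $\delta$-solution, up to a factor $O(\log^4n)$. Necessity refers to deterministic methods in the model of section 5.1.

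If only sparsity is required, the dependence on $\varepsilon$ remains between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. The lower bound does not cover randomized methods or methods that inspect the entries of $A$. The results concern backward error, so the distance to a solution of the unchanged problem still depends on the sensitivity of that problem. Finally, the constants in Theorem 2 are far too large for direct use, and we make no claim about numerical performance.
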